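# MINIMAX INFERENCE WITH MULTIPLE SAMPLING RATES

Claude

*Autonomous unpublished manuscript*

A recorder can read a noisy signal at peak rate $\rho$, but can afford only an average rate $\nu$. We determine how accurately it can detect a signal, and measure the $L_q$ norm of a signal or of a reconstruction error, for every $1\le q<\infty$. Each of these problems has an order $k$, and behaves as though the signal had been sampled at the constant rate $\nu^{1/k}\rho^{1-1/k}$, until a floor depending only on $\nu$ is reached. The order is $\max(q,2)$ for detection. For measurement it is $q$ if $q$ is an even integer, and infinite otherwise, so that a polynomially small fraction of the data can be as informative as the whole. Our lower bounds apply to all sequential samplers. They are attained, up to constants before the floor and logarithms at it, by a one-pass sampler that chooses its rates at random and ignores the data. Samplers that wait for a threshold crossing before speeding up gain nothing in worst-case detection. We also find the range of smoothness over which confidence balls can adapt when $q$ is even.

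**1. Introduction.** This paper concerns a device that is able to read a noisy signal $\rho$ times per unit time, but whose storage allows only $\nu$ readings per unit time on average. Hall and Penev (2004) proposed that such a device should idle at a low rate, and speed up when empirical wavelet coefficients cross a threshold. They also identified the weak point of the idea: data taken at the low rate may give no sign that anything is being missed. Their rule therefore relies on fine detail being accompanied by coarser detail that can be seen. Behind any scheme of this kind lies a problem of inference. From the readings actually taken, we must decide whether the signal departs from its reconstruction, and measure by how much.

Is the accuracy of that inference governed by the average rate, or by the peak rate? How should the rate be varied in order to attain it? We answer both questions for every $L_q$ norm with $1\le q<\infty$. The answers can be stated without technical detail.

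Each problem has an order $k$. The best possible accuracy is that of a device sampling at the constant rate

$$\nu^{1/k}\rho^{1-1/k},\tag{1.1}$$

until it meets a floor that depends on $\nu$ alone. For deciding whether a signal is present, $k=\max(q,2)$. For measuring its $L_q$ norm, $k=q$ when $q$ is an even integer. For all other $q$ we have $k=\infty$, so that before the floor only the peak rate matters. For example, the $L_1$ norm of a signal with $s$ derivatives can be measured from $\rho^{2s/(2s+1)+\delta}$ readings, for any $\delta>0$, with the same order of accuracy as from all $\rho$ of them.

Formula (1.1) has a simple heuristic explanation. Divide time into blocks of length $h$. A block recorded at the peak rate yields $m=\rho h$ readings, and we can afford $\nu/m$ such blocks. An average over them of a statistic of degree $k$ has, in the absence of signal, variance of size $m^{-k}\cdot m/\nu=(\nu\rho^{k-1}h^{k-1})^{-1}$. At constant rate $n$ the corresponding quantity is $(n^kh^{k-1})^{-1}$, and equating the two gives (1.1).

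Two things must be added to turn this into a theorem. First, the signal may be concentrated in blocks that were not chosen. We guard against that by using all the dyadic rates below $\rho$, each for a fraction of time roughly inversely proportional to it. Second, a sampler might hope to do better by lingering where the data look interesting. A martingale inequality shows that it cannot, even if it may go back in time. The reverse is true: a sampler that stays at its base rate while the signal appears quiet can do no better, in worst-case detection, than one that never leaves it.

When $\rho=\nu$ our rates are the classical ones. For detection these are due to Ingster (1993), and for $L_q$ norms to Lepski, Nemirovski and Spokoiny (1999) and Han, Jiao and Mukherjee (2020); see also Cai and Low (2011). For adaptive confidence balls see Juditsky and Lambert-Lacroix (2003), Cai and Low (2006), Robins and van der Vaart (2006) and Carpentier (2013). Work on sequential design in regression has mostly addressed recovery, where there is no worst-case gain over Hölder balls [Castro, Willett and Nowak (2005)] but there can be gains for inhomogeneous signals [Bull (2013)]. Castro (2014) and Jamieson, Haas and Recht (2016) treated detection of sparse vectors and mixtures when a location may be measured arbitrarily often. Unlimited replication is also available in nested simulation [Gordy and Juneja (2010)], and we borrow the randomized multilevel estimator of McLeish (2011) and Rhee and Glynn (2015), which builds on Giles (2008). We know of no earlier minimax theory for these problems in which both rates are constrained.

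## 2. Methodology.

2.1. *Model for data generation.* Time is scaled to $[0,1)$. The peak rate $\rho$ is a power of 2, and the data available are

$$Y_i=g(t_i)+\sigma\varepsilon_i,\qquad t_i=i/\rho,\quad 0\le i<\rho,\tag{2.1}$$

where the $\varepsilon_i$ are independent standard normal and $\sigma>0$ is known. There is one datum per grid point, so replication is impossible.

A *sampler* reads some of the $Y_i$, one at a time and in any order. Its choice of the next index, and its decision to stop, may depend on earlier readings and on external randomization. It is *admissible* if the expected number of readings is at most $\nu$ for every signal under consideration, where $\nu\le\rho$. It is *one-pass* if it reads in order of time, and *open-loop* if the indices that it reads do not depend on the data.

2.2. *Signal classes.* Fix $q\in[1,\infty)$, an integer $r\ge1$ and $A>0$. A *block* is a half-open dyadic subinterval of $[0,1)$. Let $d(g,I)$ be the error of best uniform approximation to $g$ on the block $I$ by polynomials of degree less than $r$. For $h=1,\frac12,\frac14,\dots$ put

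$$\omega(g,h)=\Big\{h\sum_{|I|=h}d(g,I)^q\Big\}^{1/q}.$$

For $1/q\le s\le r$, let $\mathcal G(s)=\mathcal G(s,A)$ consist of the measurable $g$ satisfying

$$\sup|g|\le A,\qquad \omega(g,h)\le Ah^s\quad\text{for all dyadic }h.\tag{2.2}$$

This class contains a Hölder ball of order $s$, and a ball of the Besov space $B^s_{q,\infty}$ if $1/q<s<r$. When $s=1/q$ it contains a ball of functions of bounded variation, so jumps are permitted. The signals in our lower bounds are constants or sums of smooth bumps, and lie in the Besov ball too. We write $\|\cdot\|_p$ for the norm of $L_p[0,1)$.

2.3. *Rate-switching rule.* Choose a block length $h$ such that each block contains $m=\rho h=2^J\ge r$ grid points. Define

$$w_j=\min\Big[1,\ \frac{\nu h}{4}\max\Big\{\frac{2^{-j}}{J+1},\,2^{-J}\Big\}\Big],\qquad 0\le j\le J,\tag{2.3}$$

and $w_{-1}=1$. The following steps are carried out independently for each block, before it begins.

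(R.1) Let $\mathcal S_J$ be the set of all indices in the block. For $j=J,\dots,1$, form $\mathcal S_{j-1}$ by splitting $\mathcal S_j$ into consecutive pairs and keeping one member of each pair, using independent fair coins.

(R.2) Independently draw a level $\ell\in\{-1,0,\dots,J\}$ with $P(\ell\ge j)=w_j$. Read the data indexed by $\mathcal S_\ell$, or nothing if $\ell=-1$.

The set $\mathcal S_j$ contains one uniformly chosen point from each of $2^j$ equal parts of the block, these choices being independent. Thus the block is sampled, with jitter, at rate $2^\ell/h$. The rule is one-pass and open-loop. It is admissible because $\sum_j2^jw_j\le3\nu h/4$.

2.4. *Estimator.* On a block $I$, let $\phi_1=1,\phi_2,\dots,\phi_r$ be polynomials of degree less than $r$ that are orthonormal for the uniform distribution on the $m$ grid points. Put $K_I(t,u)=\sum_l\phi_l(t)\phi_l(u)$, and

$$P_I(t)=\frac1m\sum_{i\in\mathcal S_J}K_I(t,t_i)g(t_i),\qquad \hat P_j(t)=2^{-j}\sum_{i\in\mathcal S_j}K_I(t,t_i)Y_i .$$

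Let $\Pi g$ equal $P_I$ on each $I$. The variance of $\hat P_J(t)$ is $\tau(t)^2=\sigma^2K_I(t,t)/m$.

Fix a power $p\ge1$. Write $|P|_I=\sup_I|P|$ and $\Phi(P)=h^{-1}\int_I|P|^p$. Let $\lambda=C_1(\log\nu)^{1/2}$, where $C_1$ is a sufficiently large constant. We estimate $\Phi(P_I)$ at successive levels by $U_{-1}=0$,

$$U_j=\Phi(\hat P_j)\,\mathbf 1\{|\hat P_j|_I>2\lambda2^{-j/2}\}\quad(0\le j<J),\qquad U_J=\frac1h\int_I\tau^p\,\Psi(\hat P_J/\tau),\tag{2.4}$$

where $\Psi$ is specified below. Finally put

$$X_I=\sum_{j=0}^{\ell}\frac{U_j-U_{j-1}}{w_j},\qquad \hat Q=h\sum_IX_I,\qquad \hat T=\{\max(\hat Q,0)\}^{1/p}.\tag{2.5}$$

Since the sets $\mathcal S_j$ are nested, $X_I$ uses only data that were read, and is available when the block ends. Its mean is that of $U_J$, although most blocks are not recorded at the peak rate. The threshold in (2.4) prevents the lower levels from contributing noise where there is no signal.

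2.5. *Correction for noise.* Let $Z$ be standard normal and $\mu(x)=E\Psi(x+Z)$. We use three choices of $\Psi$.

(a) To measure $\|g\|_q$ for even $q$, take $p=q$ and let $\Psi$ be the monic Hermite polynomial of degree $q$, for which $\mu(x)=x^q$. This is the device of Lepski, Nemirovski and Spokoiny (1999).

(b) For other $q$, take $p=q$. Let $\chi$ be an even $C^\infty$ function, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Given $\Omega\ge1$, let $\zeta$ have Fourier transform $\chi(\xi/\Omega)e^{\xi^2/2}$, and let $\Psi$ be the convolution of $\zeta$ with $|x|^q$. This plays the part of polynomial approximation in the papers cited in Section 1.

(c) For detection, take $p=\max(q,2)$ and $\Psi(y)=|y|^p-E|Z|^p$.

2.6. *Measuring the error of a reconstruction.* Suppose $\hat g\in\mathcal G(s,A)$ is computed, by any method, from data with odd indices. Apply Section 2.3 to the even indices, and afterwards compute $\hat T$ from the residuals $Y_i-\hat g(t_i)$. Conditional on $\hat g$, this is the problem above for the signal $g-\hat g\in\mathcal G(s,2A)$, with peak rate $\rho/2$. Our upper bounds for measuring a norm therefore apply equally to measuring $\|g-\hat g\|_q$. The reconstruction need not be known at the time of recording.

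**3. Numerical values of the exponents.** Table 1 evaluates the results of Section 4 for $s=2$ and $\rho=\nu^\kappa$. The minimax accuracy is $\nu$ raised to minus the exponent shown, ignoring logarithms. For comparison, the exponent for recovering the signal itself is $2/5$.

TABLE 1. *Exponents for $s=2$.*

| Problem | Exponent before the floor | At $\kappa=1$ | Floor reached at $\kappa=$ | At the floor |
|---|---|---|---|---|
| Measuring $\Vert g\Vert_1$ | $2\kappa/5$ | $2/5$ | $5/4$ | $1/2$ |
| Measuring $\Vert g\Vert_2$; detection for $q\le2$ | $2(1+\kappa)/9$ | $4/9$ | $5/4$ | $1/2$ |
| Measuring $\Vert g\Vert_3$ | $2\kappa/5$ | $2/5$ | $15/13$ | $6/13$ |
| Detection for $q=3$ | $(1+2\kappa)/7$ | $3/7$ | $29/26$ | $6/13$ |
| Measuring $\Vert g\Vert_4$; detection for $q=4$ | $2(1+3\kappa)/19$ | $8/19$ | $29/27$ | $4/9$ |

At a constant rate, the $L_1$ error of a reconstruction can be measured only logarithmically more accurately than the signal can be recovered. For any $\kappa>1$ it can be measured polynomially more accurately.

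**4. Theoretical properties.** Our results establish four properties.

PROPERTY I (Measurement is governed by the peak rate, or by a geometric mean of the two rates). Which of these applies depends on whether $q$ is even. See Theorem 4.1.

PROPERTY II (Detection is governed by a geometric mean). This holds for all real $q$, and feedback from the data cannot improve the exponent. See Theorem 4.2.

PROPERTY III (The rate must be raised without provocation). Deterministic designs, and rules that keep to a base rate on quiet signals, cannot realize the gain in detection. See Theorem 4.3.

PROPERTY IV (A higher peak rate widens the range over which confidence balls adapt). See Theorem 4.4.

Throughout, $c$ and $C$ are positive constants depending only on $q,r,s,A,\sigma$ and on any fixed $\alpha,\alpha',\kappa,s_0$ in the statement. We write $\asymp$ for equality up to such constants. We assume $\nu$ exceeds a constant of the same kind; $\rho\ge\nu$ is arbitrary. Put $k=\max(q,2)$, $D=2s+1-2/k$ and

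$$a_k=(\nu^{1/k}\rho^{1-1/k})^{-s/(2s+1-1/k)},\qquad a_\infty=(\rho\log\rho)^{-s/(2s+1)},\qquad b=\nu^{-s/D}.\tag{4.1}$$

The floor $b$ equals $\nu^{-1/2}$ when $q\le2$. It is reached by $a_k$ at $\rho=\nu^{\kappa_k}$ and, apart from the logarithm, by $a_\infty$ at $\rho=\nu^{\kappa_\infty}$, where

$$\kappa_k=1+\frac1{(k-1)D},\qquad \kappa_\infty=1+\frac2{kD}.\tag{4.2}$$

Define $\mathcal R(\nu,\rho)=\inf\sup_{g\in\mathcal G(s)}E_g\big|\tilde T-\|g\|_q\big|$, the infimum being over all admissible samplers and all estimators $\tilde T$.

THEOREM 4.1. *Let $1\le q<\infty$ and $1/q\le s\le r$. Put $(a,\kappa^*)=(a_q,\kappa_q)$ if $q$ is an even integer, and $(a,\kappa^*)=(a_\infty,\kappa_\infty)$ otherwise. Then*

$$c\,(a+b)\le\mathcal R(\nu,\rho)\le C\,(a+b)(\log\nu)^{3/2}.\tag{4.3}$$

*If $\rho\le\nu^\kappa$ for a fixed $\kappa<\kappa^*$, then*

$$\mathcal R(\nu,\rho)\asymp a.\tag{4.4}$$

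*For even $q$ the upper bound in (4.3) may be replaced by $C\{a+b(\log\nu)^{3/2}\}$. All the upper bounds are attained by the sampler and estimator of Section 2, applied to a subgrid if $\rho>\nu^{\kappa^*}$.*

When $q$ is not even, $a_\infty$ does not involve $\nu$. Thus (4.4) says that discarding all but $\rho^{1/\kappa}$ of the data costs only a constant factor. Even the logarithmic gain over plug-in estimation survives.

Next we consider detection. Given $\alpha\in(0,1)$, say that a sampler and a test *detect at distance $\epsilon$* if

$$P_0(\text{reject})+\sup_{g\in\mathcal G(s):\,\|g\|_q\ge\epsilon}P_g(\text{accept})\le\alpha.\tag{4.5}$$

THEOREM 4.2. *Let $1\le q<\infty$ and $1/q\le s\le r$. The sampler of Section 2, with a test that rejects for large $\hat Q$, detects at distance $C\{a_k+b(\log\nu)^{3/2}\}$. No admissible sampler and test detect at distance $c(a_k+b)$.*

The gain over constant-rate sampling comes from bursts of fast sampling that occur even when nothing has been seen. The next result shows that these are indispensable.

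THEOREM 4.3. *Let $\alpha'\ge0$ satisfy $\alpha+\alpha'<1$. Suppose there is a nonrandom set of at most $\nu$ grid points such that, when $g=0$, the sampler reads only points of that set with probability at least $1-\alpha'$. Then, however large $\rho$ may be, no test based on this sampler detects at distance $c\,\nu^{-s/(2s+1-1/k)}$.*

This bound is the value of $a_k$ at $\rho=\nu$. It covers all deterministic designs. It also covers the rule of Hall and Penev (2004), whose Theorem 4.1 shows that the base rate persists on smooth signals with probability tending to 1.

Finally we turn to confidence statements. A ball with data-dependent centre $\hat g$ and radius $\hat R$ is *honest* over $\mathcal G(s_0)$ if $P_g(\|g-\hat g\|_q\le\hat R)\ge1-\alpha$ for all $g\in\mathcal G(s_0)$.

THEOREM 4.4. *Let $q$ be even, $1/q\le s_0\le r$ and $0<\alpha<1/3$, and evaluate $a_q$ and $b$ at $s=s_0$. There is an admissible, one-pass, open-loop sampler with a ball that is honest over $\mathcal G(s_0)$ and satisfies, for all $s\in[s_0,r]$ and $g\in\mathcal G(s)$,*

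$$P_g\big[\hat R\le C\{\nu^{-s/(2s+1)}+a_q+b(\log\nu)^{3/2}\}\big]\ge1-\alpha.\tag{4.6}$$

*Conversely, for any admissible sampler, any ball that is honest over $\mathcal G(s_0)$ satisfies $P_0\{\hat R\ge c(a_q+b)\}>\alpha$.*

Suppose $\rho\asymp\nu^\kappa$, and put $\kappa'=\min(\kappa,\kappa_q)$, with $\kappa_q$ evaluated at $s_0$. Comparing exponents, the radius can adapt to the recovery rate $\nu^{-s/(2s+1)}$ for $s<s^*$, and cannot for $s>s^*$, where

$$s^*=s_0\,\frac{1+(q-1)\kappa'}{(q-1)\{1-2s_0(\kappa'-1)\}}.$$

As $\kappa$ increases, $s^*$ moves from the classical value $s_0q/(q-1)$ to $s_0q/(q-2)$. The latter is infinite only for $q=2$.

We have not determined the correct power of $\log\nu$ at the floor, where feedback may well help. Nor have we determined the optimal radius of confidence balls when $q$ is not even.

## 5. Proofs.

5.1. *Preliminaries.* Consider polynomials of degree less than $r$ on the unit interval. Their supremum norm, their $L_p$ norm, and their root mean square over $m\ge r$ points with spacing $1/m$ are equivalent, with constants free of $m$ and of the offset of the points. This follows from compactness, since the last norm converges to the $L_2$ norm as $m\to\infty$. Hence the $\phi_l$ are bounded, $\tau^2\asymp1/m$ and, because $\Pi$ reproduces polynomials,

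$$|P_I|_I\le C\sup_I|g|,\qquad \|g-\Pi g\|_q\le C\omega(g,h).\tag{5.1}$$

Let $g\in\mathcal G(s)$, and let $I$ be a block of length $\delta$. Applying the same equivalence to the best approximating polynomial gives $\sup_I|g|\le C\{\delta^{-1/q}\|g\|_q+d(g,I)\}$. Since $d(g,I)\le A\delta^{s-1/q}$,

$$\sup|g|\le C\delta^{-1/q}(\|g\|_q+\delta^s)\quad\text{for all dyadic }\delta.\tag{5.2}$$

From $k\ge2$ and $sk\ge1$ we also have

$$D\ge2s,\qquad 1<\kappa_k\le\kappa_\infty\le\min\{2,\,1+1/(2s)\}.\tag{5.3}$$

5.2. *Mean and variance of $\hat Q$.*

LEMMA 5.1. *Suppose $g\in\mathcal G(s)$, $\rho\le\nu^2$, and $p=q$ or $p=k$. Suppose too that, for some $\gamma\ge1$,*

$$\big|\Psi(y)-|y|^p\big|\le\gamma(1+|y|^{p-1})\quad\text{for all }y.\tag{5.4}$$

*Put $x=\|\Pi g\|_p$. Then $E\hat Q=\int_0^1\tau^p\mu(\Pi g/\tau)$, and*

$$\operatorname{var}\hat Q\le C\big[\{\gamma^2+(\log\nu)^3\}\,b^2(x+h^s+b)^{2p-2}+\gamma^2m^{1-p}/\nu\big].\tag{5.5}$$

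PROOF. Fix a block, and abbreviate $P_I$, $|\cdot|_I$ and $\Phi(P_I)$ to $P$, $|\cdot|$ and $\Phi$. All the $U_j$ are defined, whether or not the relevant data are read, and they are independent of $\ell$.

*Lower levels.* Each coefficient of $\hat P_j$ in the basis $\phi_l$ is an average of $2^j$ independent, uniformly sub-Gaussian variables. Its mean is the corresponding coefficient of $P$. So, with $\lambda_j=\lambda2^{-j/2}$ and $C_1$ large, the event $|\hat P_j-P|\le\lambda_j$ fails with probability at most $C\nu^{-4p}$.

Suppose that event occurs. If the indicator in (2.4) vanishes, then $|P|\le3\lambda_j$ and $\Phi\le3\lambda_j|P|^{p-1}$. If it does not, then $|P|>\lambda_j$, so $|\hat P_j|\le2|P|$ and $|U_j-\Phi|\le p\lambda_j(2|P|)^{p-1}$. Off the event we use the Cauchy–Schwarz inequality, noting that $E(U_j-\Phi)^4\le C$ and $m\le\nu^2$. This gives

$$E(U_j-\Phi)^2\le C(\lambda^22^{-j}|P|^{2p-2}+m^{-p}),\qquad -1\le j<J.\tag{5.6}$$

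The case $j=-1$ holds because $|P|\le C$.

*Top level.* For each $t$, $\hat P_J(t)$ is distributed as $P(t)+\tau(t)Z$. Hence $EU_J=h^{-1}\int_I\tau^p\mu(P/\tau)$. By (5.4),

$$\big|\Psi(v+Z)-|v|^p\big|\le C\gamma(1+|v|^{p-1})(1+|Z|^p)$$

for all real $v$, and so Jensen's inequality gives

$$E(U_J-\Phi)^2\le C\gamma^2(m^{-1}|P|^{2p-2}+m^{-p}).\tag{5.7}$$

*Combining the levels.* The variables $G_j=\mathbf 1(\ell\ge j)/w_j$ form a martingale with $G_{-1}=1$ and $E(G_j-G_{j-1})^2=w_j^{-1}-w_{j-1}^{-1}$. Summation by parts gives

$$X_I-U_J=\sum_{j=0}^J(G_j-G_{j-1})(U_J-U_{j-1}).$$

Therefore $EX_I=EU_J$, which proves the formula for the mean, and

$$\operatorname{var}X_I\le E(U_J-\Phi)^2+\sum_{j=0}^J(w_j^{-1}-w_{j-1}^{-1})\,E(U_J-U_{j-1})^2.$$

By (2.3), the weights in this sum total at most $w_J^{-1}=4m/(\nu h)$, and the $j$th is at most $w_j^{-1}-1\le4(J+1)2^j/(\nu h)$. Substituting (5.6) and (5.7),

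$$\operatorname{var}X_I\le C(\nu h)^{-1}\big[\{\gamma^2+(J+1)^2\lambda^2\}|P|^{2p-2}+\gamma^2m^{1-p}\big].$$

The blocks are independent and $(J+1)^2\lambda^2\le C(\log\nu)^3$. To obtain (5.5) it therefore remains to show that $\Lambda=h\sum_I|P_I|_I^{2p-2}$ satisfies

$$\Lambda/\nu\le Cb^2(x+h^s+b)^{2p-2}.$$

Equivalence of norms gives $h\sum_I|P_I|_I^p\le Cx^p$. If $p\le2$, then $2p-2\le p$ and $b^2=1/\nu$, so the claim follows from Jensen's inequality. If $p>2$, then $p=q$. By (5.1), and (5.2) with $\delta^s\asymp b$,

$$\max_I|P_I|_I\le Cb^{-1/(sq)}(x+h^s+b).$$

Hence $\Lambda\le Cb^{-(q-2)/(sq)}(x+h^s+b)^{2q-2}$. The claim follows because $\nu^{-1}=b^{2+(q-2)/(sq)}$. $\square$

LEMMA 5.2. *Choices* (a) *and* (c) *in Section 2.5 satisfy (5.4) with $\gamma=C$. For choice* (c), *$\mu(0)=0$ and $\mu(x)\ge|x|^p$. Choice* (b) *satisfies (5.4) with $\gamma=Ce^{3\Omega^2}$, and for it $\sup_x|\mu(x)-|x|^q|\le C\Omega^{-q}$.*

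PROOF. The first assertion is immediate. The second follows from the symmetry of $Z$ and the inequality $|x+z|^p+|x-z|^p\ge2|x|^p+2|z|^p$, valid for $p\ge2$.

For (b), put $F(x)=|x|^q$ and $n=\lceil q\rceil+2$. The Fourier transform of $\zeta$, and its $n$th derivative, have $L_1$ norms at most $C\Omega^{n+1}e^{2\Omega^2}$. Hence $\int(1+|u|^q)|\zeta(u)|\,du\le Ce^{3\Omega^2}$. Also $\int\zeta=1$ and $|F(y-u)-F(y)|\le C(1+|u|^q)(1+|y|^{q-1})$. Together these give (5.4).

Next, $\mu=\bar\zeta*F$, where $\bar\zeta$ has Fourier transform $\chi(\xi/\Omega)$. This kernel has integral 1, all its moments of positive integer order vanish, and $\int|u|^q|\bar\zeta(u)|\,du=C\Omega^{-q}$. The derivative of $F$ of order $\lceil q\rceil-1$ is globally Hölder continuous with exponent $q-\lceil q\rceil+1$. So $F(x-u)$ differs from its Taylor polynomial at $x$ by at most $C|u|^q$, uniformly in $x$. Integrating against $\bar\zeta$ completes the proof. $\square$

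5.3. *Upper bounds in Theorems 4.1 and 4.2.* For Theorem 4.2, read $(a,\kappa^*)$ as $(a_k,\kappa_k)$. If $\rho>\nu^{\kappa^*}$, pass to the finest dyadic subgrid with at most $\nu^{\kappa^*}$ points, for which $a\le Cb$. We may thus assume $\rho\le\nu^{\kappa^*}\le\nu^2$.

Choose $h$ with $h^s\asymp a$. When $a=a_k$ this means that

$$\nu m^{k-1}h^{2ks}\asymp1,\qquad m^{2ks+k-1}\asymp\rho^{2ks}/\nu.\tag{5.8}$$

When $a=a_\infty$ it means that

$$mh^{2s}\asymp1/\log\rho,\qquad m\asymp\rho^{2s/(2s+1)}(\log\rho)^{-1/(2s+1)}.\tag{5.9}$$

In both cases $m\to\infty$ as $\nu\to\infty$, so the requirement $m\ge r$ is met.

*Measurement.* Put $x=\|\Pi g\|_q$ and

$$e=h^s+\{\gamma+(\log\nu)^{3/2}\}b+(\gamma^2m^{1-q}/\nu)^{1/(2q)}+(\Omega^2m)^{-1/2},$$

omitting the last term if $q$ is even. Lemmas 5.1 and 5.2 give $E|\hat Q-x^q|\le Ce(x+e)^{q-1}$. Now $|\hat Q-x^q|\ge|\hat T-x|\max(\hat T,x)^{q-1}$. According as $\max(\hat T,x)\le e$ or not, we deduce that

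$$|\hat T-x|\le e+2^{q-1}|\hat Q-x^q|/(x+e)^{q-1}.$$

Together with (5.1), this yields $E|\hat T-\|g\|_q|\le Ce$.

If $q$ is even, (5.8) gives $e\le C\{a_q+b(\log\nu)^{3/2}\}$. This is at most $Ca_q$ when $\rho\le\nu^\kappa$ with $\kappa<\kappa_q$.

If $q$ is not even, then $m^{-1/2}\asymp a_\infty(\log\nu)^{1/2}$ by (5.9), and the third term of $e$ equals $m^{-1/2}(\gamma^2m/\nu)^{1/(2q)}$. By (5.3) and (5.9), $m\le C\nu$. Taking $\Omega=1$ therefore gives (4.3). If $\rho\le\nu^\kappa$ with $\kappa<\kappa_\infty$, then $m/\nu\le C\nu^{-\delta}$ and $b/a_\infty\le C\nu^{-\delta}$ for some $\delta>0$. Take $\Omega^2=(\delta/12)\log\nu$, so that $\gamma^2\le C\nu^{\delta/2}$. Each term of $e$ is then at most $Ca_\infty$, which gives the upper bound in (4.4).

*Detection.* Use choice (c), and put $x=\|\Pi g\|_k$ and $e=h^s+b(\log\nu)^{3/2}$. By the two lemmas and (5.8),

$$E\hat Q\ge x^k,\qquad(\operatorname{var}\hat Q)^{1/2}\le C_2\,e(x+e)^{k-1},$$

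and $E\hat Q=0$ when $g=0$. Reject if $\hat Q>C_2(2/\alpha)^{1/2}e^k$. By Chebyshev's inequality, the error under $g=0$ is at most $\alpha/2$. By the same inequality, the probability of acceptance is at most $\alpha/2$ whenever $x$ exceeds a large enough multiple of $e$. Since $x\ge\|\Pi g\|_q\ge\|g\|_q-Ch^s$, the upper bound follows.

5.4. *Lower bound in Theorem 4.2, and proof of Theorem 4.3.* Let $\psi$ be a $C^\infty$ function supported in $(0,1)$, with $0\le\psi\le1$ and $\psi=1$ on $[\frac14,\frac34]$. Write $\psi_I$ for $\psi$ rescaled to the block $I$. For blocks of length $h$ put

$$g_\theta=\sum_I\theta_I\psi_I,\qquad\|\theta\|=\Big(h\sum_I|\theta_I|^q\Big)^{1/q},$$

so that $\|g_\theta\|_q=\|\psi\|_q\|\theta\|$.

For $\delta\le h$, Taylor's theorem gives $\omega(g_\theta,\delta)\le C(\delta/h)^r\|\theta\|$. For $\delta>h$, approximating by zero gives $\omega(g_\theta,\delta)\le(\delta/h)^{1/q}\|\theta\|$. Also $\sup|g_\theta|\le h^{-1/q}\|\theta\|$. Since $1/q\le s\le r$, there is a constant $c_0>0$ such that

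$$\|\theta\|\le c_0h^s\quad\text{implies}\quad g_\theta\in\mathcal G(s).\tag{5.10}$$

The next lemma shows that feedback cannot help. We write KL for Kullback–Leibler divergence, and $P_0$ for the law of the sampler's complete history when $g=0$.

LEMMA 5.3. *Let $\mathcal B$ be a collection of blocks of length $h$, in each of which the sampler never takes more than $m$ readings. Suppose it takes at most $\nu$ readings on average under $P_0$. Let the $\theta_I$, $I\in\mathcal B$, be independent, equal to $u$ and to $-u$ with probability $\pi/2$ each and to 0 otherwise; put the other $\theta_I$ equal to 0. Let $\bar P$ be the resulting mixture law. If $\pi\le\frac12$ and $mu^2\le\sigma^2$, then*

$$\mathrm{KL}(P_0,\bar P)\le3\pi^2\nu mu^4/\sigma^4.$$

PROOF. For $I\in\mathcal B$, sum over the readings taken in $I$ to define

$$S=\sum u\psi_I(t_i)Y_i/\sigma^2,\qquad z=z_I=\sum u^2\psi_I(t_i)^2/\sigma^2,\qquad M=M_I=e^{-z/2}\cosh S.$$

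Then $z\le z_*=mu^2/\sigma^2\le1$. The sampler's own decisions cancel from the likelihood ratio, so

$$d\bar P/dP_0=\prod_{I\in\mathcal B}\{1+\pi(M_I-1)\}.$$

Under $P_0$, both $M$ and $N=e^{-2z}\cosh2S$ evolve as martingales as readings are added. There are at most $\rho$ steps, so both have mean 1 when sampling stops. Using $-\log(1+v)\le-v+v^2$ for $v\ge-\frac12$, we obtain

$$\mathrm{KL}(P_0,\bar P)\le\pi^2\sum_{I\in\mathcal B}E_0(M_I^2-1).$$

Now

$$M^2-1=\tfrac12(e^z-1)(N-1)+\tfrac12(N-1)+\cosh z-1.$$

The variable $N-e^{-2z}$ is nonnegative and is at least $N-1$. Its mean is $E_0(1-e^{-2z})\le2E_0z$. Moreover $e^z-1\le2z_*$ and $\cosh z-1\le z_*z$. Hence $E_0(M^2-1)\le3z_*E_0z$. Finally $\sum_IE_0z_I\le\nu u^2/\sigma^2$. $\square$

By Pinsker's inequality, (4.5) is impossible if some prior gives probability near 1 to $\{g\in\mathcal G(s):\|g\|_q\ge\epsilon\}$ and makes $\mathrm{KL}(P_0,\bar P)$ small enough in terms of $\alpha$. Below, $\eta>0$ is a small constant, and constants implied by $\asymp$ do not depend on it.

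*The bound $b$.* For $q\le2$, take the constant signal $\eta\nu^{-1/2}$. The divergence is at most $\eta^2/(2\sigma^2)$.

For $q>2$, take $h\asymp\nu^{-1/D}$. Some block $I$ receives at most $\nu h$ readings on average under $P_0$. The signal $\eta h^{s-1/q}\psi_I$ lies in $\mathcal G(s)$ by (5.10), and its norm is of size $\eta b$. The divergence is at most $\eta^2\nu h^D/(2\sigma^2)\le C\eta^2$.

*The bound $a_k$.* We may assume $\rho\le\nu^{\kappa_k}$, since otherwise $a_k\le b$. Choose $h$ and $m=\rho h$ as in (5.8). Then $h\to0$ and, by (5.3), $m\le C\nu$. Let $\mathcal B$ consist of all the blocks.

For $q\ge2$, take $u=\sigma m^{-1/2}$ and $\pi=\eta(m/\nu)^{1/2}$. Lemma 5.3 bounds the divergence by $3\eta^2$. The number of nonzero $\theta_I$ is binomial, with mean of size $\pi/h\ge\eta h^{-1/2}\to\infty$. So, with probability tending to 1,

$$\|\theta\|^q\asymp\pi u^q\asymp\eta(m^{1-q}/\nu)^{1/2}\asymp\eta h^{sq}.$$

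For $q<2$, take $\pi=\frac12$ and $u=\eta h^s$. By (5.8), $mu^2\asymp\eta^2(m/\nu)^{1/2}$, which is at most $\sigma^2$ for small $\eta$. The divergence is at most $C\eta^4$, and $\|\theta\|\asymp\eta h^s$ with probability tending to 1.

In both cases (5.10) applies for small $\eta$, and $\|g_\theta\|_q\ge ca_k$. This completes the proof of Theorem 4.2.

*Proof of Theorem 4.3.* Let $\mathcal T$ be the given set of grid points. Alter the procedure so that it stops and rejects whenever it is about to read outside $\mathcal T$. The left side of (4.5) increases by at most $\alpha'$.

Choose $h$ with $h^s\asymp\nu^{-s/(2s+1-1/k)}$, and put $m=2\nu h$. Then $\nu m^{k-1}h^{2ks}\asymp1$ and $\nu h\le m\le2\nu$. At least half the blocks contain at most $m$ points of $\mathcal T$; let $\mathcal B$ consist of these. The two constructions just given now apply to the altered procedure, with changes only to constants. $\square$

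5.5. *Lower bound in Theorem 4.1.* An estimator with maximum risk at most $\epsilon/8$ yields a test that detects at distance $\epsilon$ with $\alpha=\frac12$: reject when the estimator exceeds $\epsilon/2$. Theorem 4.2 therefore gives $\mathcal R\ge c(a_k+b)$, which settles the case of even $q$.

For other $q$ we show that $\mathcal R\ge ca_\infty$ even if all the data are read. The argument is a Fourier version of the moment-matching method of Lepski, Nemirovski and Spokoiny (1999).

There is a real Schwartz function $v$ whose Fourier transform $\hat v$ vanishes on $[-1,1]$, and for which $\int|x|^qv(x)\,dx>0$. Otherwise the tempered distribution $|x|^q$ would have a compactly supported Fourier transform, and so be analytic, which it is not. Since $\int v=0$, we can scale $v$ so that its positive and negative parts $v_\pm$ are probability densities. Put $\beta_\pm=(\int|x|^qv_\pm)^{1/q}$, so that $\beta_+>\beta_-$.

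Choose $h$ as in (5.9), and put $u=\eta h^s$. Consider the two priors under which the $\theta_I/u$ are independent with density $v_+$, or with density $v_-$. By the law of large numbers, $\|\theta\|/u\to\beta_\pm$ in probability. For small $\eta$, (5.10) shows that $g_\theta\in\mathcal G(s)$ with probability tending to 1.

A sufficient statistic for block $I$ is $\theta_I/u+TZ_I$, where the $Z_I$ are independent standard normal and

$$T^2=\frac{\sigma^2}{u^2\sum_i\psi_I(t_i)^2}\ge\frac{\sigma^2}{mu^2}\ge c\eta^{-2}\log\rho.$$

The difference $f$ between its densities under the two priors has Fourier transform $\hat f(\xi)=\hat v(\xi)e^{-T^2\xi^2/2}$, which vanishes for $|\xi|\le1$. By the Cauchy–Schwarz inequality and Plancherel's theorem, with norms taken over the real line,

$$\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)\le C(1+T^2)e^{-T^2/2}\le C\rho^{-2}$$

for small $\eta$. There are at most $\rho$ independent blocks, so the total variation distance between the two mixtures is at most $C/\rho$.

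Under the two priors, $\|g_\theta\|_q$ concentrates at values that differ by $\Delta=\|\psi\|_q(\beta_+-\beta_-)u$. An estimator with maximum risk at most $\Delta/16$ would distinguish the mixtures, with each error probability at most $\frac14+o(1)$. That is impossible, so $\mathcal R\ge\Delta/16\ge ca_\infty$. $\square$

5.6. *Proof of Theorem 4.4.* We first construct the centre, by the method of Lepski (1991). Let $n$ be the largest power of 2 not exceeding $\nu/2$, and read the $n$ data at times $\rho^{-1}+l/n$, $0\le l<n$. These have odd indices. For dyadic $\delta\ge r/n$, let $\hat g_\delta$ be the least-squares polynomial fit to these data on each block of length $\delta$. As in (5.1), $\|E\hat g_\delta-g\|_q\le C\omega(g,\delta)$.

The variable $V_\delta=(n\delta)^{q/2}\|\hat g_\delta-E\hat g_\delta\|_q^q$ is an average of $1/\delta$ independent variables with bounded means and variances. Its law does not depend on $g$, and $P(V_\delta>C+y)\le C\delta/y^2$ for all $y>0$. Summing over dyadic $\delta$, we see that $\max_\delta V_\delta$ is bounded by a constant on an event of probability at least $1-\alpha/2$.

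Let $\delta_s$ be the largest dyadic number not exceeding $n^{-1/(2s+1)}$. On that event, for $s\in[s_0,r]$ and $g\in\mathcal G(s)$,

$$\|\hat g_\delta-g\|_q\le C_3(n\delta)^{-1/2}\quad\text{for all }\delta\le\delta_s,$$

where $C_3$ does not depend on $s$. Let $\hat\delta$ be the largest $\delta$ such that $\|\hat g_\delta-\hat g_{\delta'}\|_q\le2C_3(n\delta')^{-1/2}$ for all $\delta'\le\delta$. Then $\hat\delta\ge\delta_s$ on the event, and hence

$$\|\hat g_{\hat\delta}-g\|_q\le3C_3(n\delta_s)^{-1/2}\le C\nu^{-s/(2s+1)}.$$

From a fixed sequence that is $L_q$-dense in $\mathcal G(s_0)$, take $\hat g$ to be the first member whose distance from $\hat g_{\hat\delta}$ is within $1/\nu$ of the infimum. Since $g\in\mathcal G(s_0)$, the bound $C\nu^{-s/(2s+1)}$ holds for $\hat g$ as well.

Now apply Section 2.6, with budget $\nu/2$ and smoothness $s_0$. The two sets of sampling times are disjoint and independent of the data, so they can be read in a single pass. By Theorem 4.1 and Markov's inequality, for every $g\in\mathcal G(s_0)$,

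$$\big|\hat T-\|g-\hat g\|_q\big|\le\Delta_0:=C\{a_q+b(\log\nu)^{3/2}\}$$

with probability at least $1-\alpha/2$. The radius $\hat R=\hat T+\Delta_0$ therefore gives an honest ball, and it satisfies (4.6).

For the converse, apply Theorem 4.2 with $3\alpha$ in place of $\alpha$, and let $\epsilon=c(a_q+b)$ be a distance at which detection is impossible. Given an honest ball, accept the hypothesis $g=0$ if and only if the ball contains 0 and $\hat R<\epsilon/2$. When $g\in\mathcal G(s_0)$ and $\|g\|_q\ge\epsilon$, acceptance implies that the ball misses $g$, and so has probability at most $\alpha$. When $g=0$, rejection has probability at most $\alpha+P_0(\hat R\ge\epsilon/2)$. The sum of the two errors must exceed $3\alpha$, so $P_0(\hat R\ge\epsilon/2)>\alpha$. $\square$
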